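\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathbb{M}}
\newcommand{\Pos}{\mathbb{P}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\QP}{\mathsf{DTIME}(n^{\operatorname{polylog} n})}

\title{On the Hardness of Misinformation Containment:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Misinformation in a social network can be opposed by starting a competing cascade. The misinformation containment problem asks for the seeds of this cascade that minimize the expected number of misinformed users. Tong, Wu and Du proved that it has no polynomial-time approximation within $\Omega(2^{\log^{1-\epsilon}|V^*|^4})$, where $V^*$ is the set of candidate seeds, unless $\NP \subseteq \QP$. Their proof imports a deep inapproximability theorem. This paper gives a short proof whose only external ingredient is the NP-completeness of vertex cover. The proof also yields more. Unless $\cP=\NP$, the factor $|V^*|^c\, n^{1-\delta}$ is unattainable on $n$-node networks for all constants $c\ge 0$ and $0<\delta\le 1$, even with two cascades and whatever the cascade priority. The exponent of $n$ is best possible.
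\end{abstract}

\section{Introduction}

A false story that is already circulating in an online social network can rarely be withdrawn, but a correction may still reach many users first. The misinformation containment (MC) problem is to decide where the correction should start. Tong, Wu and Du [1] formulate this problem for any number of competing cascades. Their main theorem [1, Theorem 1] states that the minimum expected number of misinformed users is very hard to approximate.

The proof in [1] is a reduction from positive-negative partial set cover ($\pm$PSC), using three cascades whose priorities vary from node to node. That reduction transfers an approximation gap which has to be obtained elsewhere. The gap is quoted from Miettinen [2], and goes back through red-blue set cover [3] to label cover and the theory of probabilistically checkable proofs (PCPs).

This paper shows that no imported gap is needed. When containment succeeds completely, almost nobody is misinformed, so a single mistake can be made to cost far more than the optimum.

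\begin{example}
Suppose that each of several communities has $N$ members, all of whom follow the same two news accounts. A false story goes from its author to a popular relay, and from the relay to every community. A correction posted by a news account reaches the followers one step ahead of the story. If the chosen accounts serve every community, then two users are misinformed. If they miss even one community, then at least $N+2$ are. Choosing $k$ accounts that serve every community is the vertex cover problem, and $N$ is at our disposal.
\end{example}

The proof consists of this example and a choice of $N$. The contributions are the following.

\begin{itemize}
\item We prove the hardness theorem of [1] directly from the NP-completeness of vertex cover. The reduction has two cascades, and they never tie.
\item The same proof weakens the complexity assumption to $\cP\neq\NP$ and raises the excluded factor to $|V^*|^c\, n^{1-\delta}$.
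\item Two supplements, which the main proof does not need, show that the bound survives the removal of the budget and that the factor $n$ is attainable.
\end{itemize}

\section{Related work}

\textbf{Influence maximization.} Kempe, Kleinberg and Tardos [4] introduce seed selection as a combinatorial optimization problem. For general diffusion models they rule out an $n^{1-\epsilon}$-approximation by attaching many extra nodes to a set cover instance, so that a complete cover is far better than an incomplete one. He and Kempe [5] obtain polynomial hardness for robust influence maximization by replicating the elements of a set cover instance. The amplification used below is this standard device.

\textbf{Misinformation containment.} Budak \textit{et al.} [6] study two competing cascades and prove that exact optimization is NP-hard. In their reduction the candidate seeds are the sets of a covering instance, and the misinformation threatens its elements. Our network has the same shape. Tong, Wu and Du [1] introduce the model used here. Tong \textit{et al.} [7] later prove a similar bound for a related multi-cascade objective, again through $\pm$PSC. D'Angelo and Abouei Mehrizi [8] study the hardness of a sequential attacker--defender formulation; we have not compared their reductions with ours.

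Neither the covering gadget nor the amplification is new. What this paper adds is the observation that together they prove, and strengthen, the theorem of [1]. We know of no earlier proof of that theorem other than the original one.

\section{Model and problem formulation}

This section recalls the definitions of [1].

\subsection{Model}

The network is a directed graph $G=(V,E)$ with $n=|V|$ nodes and a propagation probability $p_{(u,v)}$ on each edge. Every cascade $C$ has a seed set $\tau(C)\subseteq V$. Every node $v$ has a linear order on the cascades, called its \textit{cascade priority}. A node is activated at most once, and is called $C$-active if cascade $C$ activates it. The process runs as follows, until a step activates no node.

\begin{itemize}
\item Time step $0$. Each seed node is activated by the cascade that it ranks highest among those seeding it.
\item Time step $t\ge 1$. Each node $u$ activated at step $t-1$ offers its cascade to each inactive out-neighbor $v$. The offer arrives with probability $p_{(u,v)}$, independently of all others. A node at which offers arrive is activated by the offered cascade that it ranks highest.
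\end{itemize}

In the reductions below every edge has probability $1$, so the process is deterministic.

\subsection{Problem formulation}

The input contains a set $\M$ of misinformation cascades and a set $\Pos$ of positive cascades, together with their seed sets. One further positive cascade $P_*$ is to be seeded. A node is $\M$-active if some cascade in $\M$ activates it. Let $f_{\M}(S)$ be the expected final number of $\M$-active nodes when $\tau(P_*)=S$.

\begin{problem}[Min-$\M$ problem]
The input also contains a candidate set $V^*\subseteq V$ and a budget $k\in\mathbb{Z}^+$. Minimize $f_{\M}(S)$ over all $S\subseteq V^*$ with $|S|\le k$.
\end{problem}

An algorithm approximates Min-$\M$ within a factor $\alpha$ if it always returns a feasible $S$ for which $f_{\M}(S)$ is at most $\alpha$ times the optimum. The statement that a problem cannot be approximated within $\Omega(h)$ is taken in the strong sense that the factor $K\cdot h$ is excluded for every constant $K$. Logarithms are to base $2$, and we only consider instances with $|V^*|\ge 2$.

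\section{Hardness result}
\label{sec:hardness}

This section contains the whole proof. We start from an exact decision problem.

\begin{problem}[Vertex cover problem]
Let $H=(U,L)$ be a simple undirected graph with $m=|U|\ge 2$ vertices, and let $1\le k\le m$. For $S\subseteq U$, let $g(S)$ be the number of edges of $H$ with no endpoint in $S$. Decide whether there is a set $S\subseteq U$ with $|S|\le k$ and $g(S)=0$.
\end{problem}

\begin{lemma}[Karp {[9]}]
\label{lemma:karp}
The vertex cover problem is NP-complete.
\end{lemma}

The next lemma charges $N$ misinformed users for each uncovered edge.

\begin{lemma}
\label{lemma:reduction}
Given $(H,k)$ and $N\in\mathbb{Z}^+$, one can construct, in time polynomial in $m$ and $N$, a Min-$\M$ instance with $n=2+m+N|L|$ nodes, candidate set $U$ and budget $k$, such that
\[
f_{\M}(S)=2+N\cdot g(S)\qquad\text{for every } S\subseteq U.
\]
\end{lemma}

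\begin{proof}
\textbf{The graph.} The nodes are $a$, $b$, the vertices in $U$, and $N$ copies of each edge $e\in L$. There is an edge $(a,b)$. Each copy of $e=\{u,v\}$ has the three in-neighbors $u$, $v$ and $b$. There are no other edges, and all probabilities are $1$.

\textbf{Cascade setting.} The only existing cascade is a misinformation cascade with seed set $\{a\}$. The candidate set is $U$, the budget is $k$, and the priorities are arbitrary.

\textbf{Analysis.} Let $\tau(P_*)=S$. At step $1$, the misinformation activates $b$, and $P_*$ activates the copies of the edges with an endpoint in $S$. At step $2$, node $b$ passes the misinformation to the remaining $N\cdot g(S)$ copies. The nodes of $U\setminus S$ have no in-neighbors and stay inactive. Hence the $\M$-active nodes are $a$, $b$ and those $N\cdot g(S)$ copies.
\end{proof}

It remains to make $N$ at least twice the approximation factor.

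\begin{theorem}
\label{theorem:main}
Fix $c\ge 0$ and $0<\delta\le 1$. Unless $\cP=\NP$, no polynomial-time algorithm approximates Min-$\M$ within a factor $|V^*|^c\, n^{1-\delta}$.
\end{theorem}

\begin{proof}
Suppose there is such an algorithm. Given $(H,k)$, run it on the instance of Lemma~\ref{lemma:reduction} with $N=m^{\lceil (c+3)/\delta\rceil}$. This takes polynomial time and returns a set $S\subseteq U$ with $|S|\le k$. Since $m,N\ge 2$ and $|L|\le m(m-1)/2$, we have $n\le Nm^2$, and therefore
\begin{equation}
\label{eq:gap}
2\,m^c\,n^{1-\delta}\;\le\; m^{c+3}\,N^{1-\delta}\;\le\; N .
\end{equation}
If $H$ has a vertex cover of size at most $k$, the optimum is $2$. Then \eqref{eq:gap} gives $2+N\cdot g(S)\le N$, which forces $g(S)=0$. If $H$ has no such cover, then $g(S)>0$. Testing whether $g(S)=0$ thus decides the vertex cover problem, and $\cP=\NP$ by Lemma~\ref{lemma:karp}.
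\end{proof}

The result of Tong, Wu and Du is a special case. They state it in terms of $|V^*|$ in their theorem and in terms of $n$ in their abstract, and both forms follow.

\begin{corollary}[{[1, Theorem 1]}]
For every $\epsilon>0$, no polynomial-time algorithm approximates Min-$\M$ within $\Omega(2^{\log^{1-\epsilon}|V^*|^4})$, or within $\Omega(2^{\log^{1-\epsilon}n^4})$, unless $\cP=\NP$. In particular, there is no such algorithm unless $\NP\subseteq\QP$.
\end{corollary}

\begin{proof}
For $x\ge 2$ we have $2^{(\log x^4)^{1-\epsilon}}=x^{o(1)}=O(x^{1/2})$. As $2\le |V^*|\le n$, any constant multiple of either factor is at most $K n^{1/2}\le |V^*|^{\log K}\,n^{1/2}$ for some constant $K\ge 1$. Apply Theorem~\ref{theorem:main} with $c=\log K$ and $\delta=1/2$.
\end{proof}

\begin{remark}
Under the assumption $\NP\not\subseteq\QP$ of [1], even the factor $2^{(\log |V^*|)^c}$ is excluded for every fixed $c\in\mathbb{Z}^+$. Take $N=2^{1+\lceil\log m\rceil^c}$ in the proof of Theorem~\ref{theorem:main}. This is again at least twice the factor, and the test now decides vertex cover in quasi-polynomial time.
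\end{remark}

\begin{remark}
The priorities in Lemma~\ref{lemma:reduction} are arbitrary. So Theorem~\ref{theorem:main} holds even when all nodes rank the misinformation first, or all rank it last. This covers the homogeneous, M-dominant and P-dominant classes of [1]. There is no conflict with the $(1-1/e)$ guarantees for these classes [1, 6], which concern \textit{maximizing} the number of users who escape the misinformation. One uncovered edge changes that number by only about a $1/|L|$ fraction, while it multiplies $f_{\M}$ by $1+N/2$.
\end{remark}

\section{Extensions}

We first treat instances without an effective budget, and then give an upper bound for all instances.

\subsection{Special case: unlimited budget}

The instances built in [1] have three cascades and $k=|V^*|$. The second property is not part of the theorem stated there, but the method of Sec.~\ref{sec:hardness} can preserve it. We borrow from [1] the idea of ranking the misinformation between two positive cascades, so that selecting a seed can do harm.

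\begin{problem}[Set splitting problem]
Let $\Phi$ be a nonempty family of nonempty subsets of a finite set $U$. A set $S\subseteq U$ \textit{splits} $\phi\in\Phi$ if $\phi$ meets both $S$ and $U\setminus S$. Decide whether some $S$ splits every member of $\Phi$.
\end{problem}

\begin{lemma}[Lov\'asz {[10]}]
\label{lemma:lovasz}
The set splitting problem is NP-complete.
\end{lemma}

\begin{theorem}
Theorem~\ref{theorem:main} remains true for the instances with $k=|V^*|$ and $|\M|=|\Pos|=1$.
\end{theorem}

\begin{proof}
Given $(U,\Phi)$, add unused elements to $U$ until $m=|U|>2|\Phi|$. Let $N=m^{\lceil (c+3)/\delta\rceil}$.

\textbf{The graph.} The nodes are $a$, the elements of $U$, and nodes $x_{\phi,i}$ and $y_{\phi,i}$ for $\phi\in\Phi$ and $1\le i\le N$. Each $x_{\phi,i}$ and each $y_{\phi,i}$ has as in-neighbors $a$ and the elements of $\phi$. There are no other edges, and all probabilities are $1$. Here $n=1+m+2N|\Phi|\le 2Nm\le Nm^2$, so \eqref{eq:gap} holds again.

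\textbf{Cascade setting.} There is a misinformation cascade $M_1$ with seed set $\{a\}$ and a positive cascade $P_1$ with seed set $U$. Let $V^*=U$ and $k=m$. The priority is $P_1>M_1>P_*$ at the nodes $y_{\phi,i}$, and $P_*>M_1>P_1$ at all other nodes.

\textbf{Analysis.} Let $\tau(P_*)=S$. After step $0$, node $a$ is $M_1$-active, the nodes of $S$ are $P_*$-active, and those of $U\setminus S$ are $P_1$-active. At step $1$ every other node is offered $M_1$. Node $x_{\phi,i}$ accepts it exactly when $\phi\cap S=\emptyset$, and $y_{\phi,i}$ accepts it exactly when $\phi\subseteq S$. Hence
\[
f_{\M}(S)=1+N\cdot|\{\phi\in\Phi : S \text{ does not split } \phi\}|.
\]
If some set splits every member of $\Phi$, the optimum is $1$. By \eqref{eq:gap}, the set returned by the algorithm then has $f_{\M}(S)\le N$, so it too splits every member. Checking the returned set thus decides set splitting in polynomial time, and $\cP=\NP$ by Lemma~\ref{lemma:lovasz}.
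\end{proof}

\subsection{General case: an upper bound}

The condition $\delta>0$ in Theorem~\ref{theorem:main} cannot be dropped.

\begin{theorem}
Min-$\M$ can be approximated within a factor $n$ in polynomial time.
\end{theorem}

\begin{proof}
Let $T$ be the set of nodes that are $\M$-active after step $0$ when $\tau(P_*)=\emptyset$. Suppose that $T\subseteq V^*$, that $|T|\le k$, and that each node of $T$ ranks $P_*$ above all existing cascades seeding it. Then the choice $S=T$ leaves no $\M$-active node after step $0$, so $f_{\M}(T)=0$, and we return $T$. Otherwise every feasible $S$ leaves some node of $T$ $\M$-active, so the optimum is at least $1$. In this case we return $\emptyset$, for which $f_{\M}(\emptyset)\le n$.
\end{proof}

\section{Conclusion}

The inapproximability of misinformation containment follows from the identity $f_{\M}(S)=2+N\cdot g(S)$ and the NP-completeness of vertex cover. It requires no PCPs, no third cascade and no particular cascade priority. The argument recovers the theorem of Tong, Wu and Du under the weaker assumption $\cP\ne\NP$. It also shows that, under this assumption, the trivial factor $n$ cannot be improved to $n^{1-\delta}$.

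\section*{References}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

[1] Tong, Guangmo, Weili Wu, and Ding-Zhu Du. ``On misinformation containment in online social networks.'' In Proc.\ of NeurIPS, 2018. arXiv:1809.06486.

[2] Miettinen, Pauli. ``On the positive--negative partial set cover problem.'' Information Processing Letters 108.4 (2008): 219--221.

[3] Carr, Robert D., Srinivas Doddi, Goran Konjevod, and Madhav Marathe. ``On the red-blue set cover problem.'' In Proc.\ of SODA, 2000.

[4] Kempe, David, Jon Kleinberg, and \'Eva Tardos. ``Maximizing the spread of influence through a social network.'' In Proc.\ of SIGKDD, 2003. Journal version: Theory of Computing 11.4 (2015): 105--147.

[5] He, Xinran, and David Kempe. ``Robust influence maximization.'' In Proc.\ of SIGKDD, 2016. arXiv:1602.05240.

[6] Budak, Ceren, Divyakant Agrawal, and Amr El Abbadi. ``Limiting the spread of misinformation in social networks.'' In Proc.\ of WWW, 2011.

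[7] Tong, Guangmo, Ruiqi Wang, and Zheng Dong. ``On multi-cascade influence maximization: Model, hardness and algorithmic framework.'' arXiv:1912.00272 (2019).

[8] D'Angelo, Gianlorenzo, and Mohammad Abouei Mehrizi. ``Mitigating negative influence diffusion is hard.'' In Proc.\ of CIKM, 2021. doi:10.1145/3459637.3482451.

[9] Karp, Richard M. ``Reducibility among combinatorial problems.'' In Complexity of Computer Computations, Plenum Press, 1972: 85--103.

[10] Lov\'asz, L\'aszl\'o. ``Coverings and colorings of hypergraphs.'' In Proc.\ of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1973: 3--12.

\endgroup

\end{document}
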